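# Minimum Input Selection for Nonlinear Networks: Generic Local Controllability Along Every Unforced Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real-analytic system $\dot x=f(x)$ whose dependencies lie on a directed graph with $n$ vertices and $m$ edges. Perturb each equation by a constant and each edge by a univariate polynomial of degree at most $2n+1$. We determine exactly which input sets make the system, for every such $f$ and almost every perturbation, locally controllable along all of its unforced trajectories. Every vertex must be reachable from an input, and Lin's matching condition must hold on a subgraph that we call the core. A smallest such set avoiding given forbidden variables can be found in $O(n+m\sqrt n)$ operations. If instead the couplings are kept exact and the self-dynamics of every node are perturbed, reachability alone is necessary and sufficient.

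## 1 Introduction

We study how many variables of a large nonlinear network have to be actuated in order to steer it. The usual reasons for wanting few actuators come from power systems and biology. The models there are nonlinear, and they oscillate, switch between equilibria and pass through long transients.

For a linear system $\dot x=Ax+Bu$ the question is well understood. Finding the fewest variables to actuate is NP-hard [2]. It becomes a matching problem once the nonzero entries of $A$ may be perturbed by an arbitrarily small amount [1]. We ask what the same relaxation achieves for

$$\dot x=f(x)+Bu. \tag{1}$$

Actuators are placed before one knows what the system will be doing. We therefore want a single input set that works along *every* trajectory. Throughout, a trajectory means a solution with $u=0$.

The linear theory does not answer this question. A generic perturbation moves one Jacobian off the set of uncontrollable matrices, but (1) has an $n$-dimensional family of Jacobians, which can cross that set in a way no small perturbation removes. Moreover, the linearization along a moving trajectory is time-varying, and frozen Jacobians do not decide its controllability.

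### 1.1 Previous work and our results

Lin [3] and Shields and Pearson [4] characterized generic controllability of linear systems by a reachability condition and a matching condition. The least number of input signals was found in [5], and the least number of actuated variables was studied in [6, 7]. Olshevsky [1] solved the latter problem, with forbidden variables, in $O(n+m\sqrt n)$ operations.

The closest nonlinear result is due to Angulo, Aparicio and Moog [8]. They show that reachability alone characterizes generic *accessibility* at *almost every* state. Accessibility says that the reachable set has an interior. It does not say that a small deviation from a trajectory can be corrected.

To see the difference, consider

$$\dot x_1=-x_1+u,\qquad \dot x_2=x_1+x_1^2,\qquad \dot x_3=x_1-x_1^2. \tag{2}$$

Every vertex is reachable from the input, yet $x_2-x_3$ cannot decrease. We will see that an obstruction of this kind survives all small perturbations on the same graph. Now delete the loop at vertex 1. Lin's matching condition still fails, but a generic constant keeps $x_1$ moving, and a generic system becomes locally controllable along every trajectory. So the correct criterion lies strictly between those of [8] and [3].

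We prove the following.

* We find this criterion for every directed graph (Theorem 2.1). It is sufficient for every analytic $f$, after almost every perturbation by constants and edge polynomials of degree at most $2n+1$. When it fails, local controllability fails on an open set of systems.
* The resulting input selection problem can be solved in the time that [1] needs for linear systems (Theorem 2.2). On a strongly connected graph, any single variable suffices.
* If the self-dynamics of every node may be perturbed, the analytic couplings need no perturbation, and reachability is the only condition (Theorem 2.3). This covers nodes of higher order, as in the swing equations.

These local statements have global consequences. On compact sets, the selected inputs can reproduce exactly, at regularly spaced times, any sufficiently weak actuation of all variables. A connected frictionless rotor network with analytic interactions and generic on-site potentials can be driven from any state to any other by an arbitrarily small torque at one node.

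### 1.2 Literature overview

Whether linear network controllability says anything about nonlinear dynamics has been disputed since [5] appeared; see [9], the comment [10], and [11]. Feedback vertex set control [12, 13] applies to all dissipative nonlinearities, but it overrides the actuated variables and leads to an NP-hard selection problem. A recent survey of input selection is [14].

Without a prescribed graph, genericity theorems for control systems go back to Lobry [15]; see also [16]. They use perturbations that may couple any two variables. Sontag [17] obtains controllable linearizations by making the input generic, which gives no information at $u=0$. Cuneo and Eckmann [18] verify bracket conditions for oscillator networks with generic polynomial interactions.

On the observation side, Joly [19] studies when one cell of a generic network determines the whole trajectory. Like us, he perturbs within a fixed graph and treats all trajectories at once. The use of almost every polynomial perturbation follows [20]. Steering by recurrence and small corrections is a classical idea [21, 22].

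## 2 Problem statement and our results

Let $G$ be a directed graph with state vertices $V=\{1,\dots,n\}$ and some input vertices, which have no incoming edges. Loops are allowed, and $m$ is the number of edges between state vertices. For $S\subset V$, let $N_-(S)$ be the set of all in-neighbors of $S$, and let $N(S)=N_-(S)\cap V$. We call $S$ *contracting* if $|N_-(S)|<|S|$, and *closed* if $N(S)\subset S$.

System (1) is a *network on $G$* if each $f_w$ depends only on the variables in $N(w)$, and $B_{wi}=0$ unless input $i$ has an edge to $w$.

Let $x:[0,\tau]\to\mathbb R^n$ be a trajectory, with $\tau>0$. The system is *locally controllable along $x$* if, for every $\varepsilon>0$, the states reachable from $x(0)$ at time $\tau$ with $\|u\|_\infty\le\varepsilon$ contain a neighborhood of $x(\tau)$. It is *linearly controllable along $x$* if $\dot\xi=Df(x(t))\xi+Bu$ is controllable on $[0,\tau]$. The second property implies the first by the inverse function theorem [23].

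A finite-dimensional space $\mathcal P$ of analytic functions on $\mathbb R$ is *$d$-rich* if $\dim\mathcal P\ge 2d+2$ and its members take arbitrary values and slopes at any given point. Examples are the polynomials of degree at most $2d+1$ and the zero-mean trigonometric polynomials of degree at most $d+1$.

Fix an $n$-rich $\mathcal P$. The *edge model* is

$$\dot x_w=f_w(x)+b_w+\sum_{v\in N(w)}g_{vw}(x_v)+(Bu)_w,\qquad b_w\in\mathbb R,\quad g_{vw}\in\mathcal P. \tag{3}$$

Its parameter $\theta=(B,b,g)$ ranges over a finite-dimensional space, and "almost every" refers to Lebesgue measure. In particular, $b$ and $g$ can be taken arbitrarily small.

Call $C\subset V$ *restable* if it is closed and can be partitioned into directed cycles. The empty set is restable. A closed set is a union of strongly connected components, and every cycle lies in one component. Hence the union $R$ of all restable sets is restable. Put

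$$H(C)=\{w\in V: N(w)\subset C\}.$$

The *core* of $G$ is $H(R)$. It contains $R$ and does not depend on the inputs.

**Theorem 2.1.** *The following are equivalent.*

1. *Every state vertex is reachable from an input vertex, and no subset of the core is contracting.*
2. *For every analytic $f$ on $G$ and almost every $\theta$, system (3) is linearly controllable along every trajectory.*
3. *For every analytic $f$ on $G$ and almost every $\theta$, system (3) is locally controllable along every trajectory.*
4. *Among smooth networks $(f,B)$ on $G$, those that are locally controllable along every trajectory are dense, for $C^\infty$ convergence on compact sets.*

To *actuate* a set $I\subset V$ means to give each of its vertices an input of its own. The nonzero values in $B$ then play no role.

**Theorem 2.2.** *Given the edges between state vertices and a forbidden set $F\subset V$, one can find a smallest $I\subset V\setminus F$ whose actuation satisfies Theorem 2.1, or report that none exists, deterministically in $O(n+m\sqrt n)$ operations. If the graph is strongly connected, every one-element set satisfies Theorem 2.1. If nothing is forbidden and each input may act on any number of variables, the least number of inputs is $\max\{1,|H(R)\setminus R|\}$.*

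Couplings are often known exactly, because a physical law prescribes them. For this situation let $P_1,\dots,P_n$ be real polynomials of degrees $d_w\ge1$, put $d=\sum_w d_w$, and let $\mathcal P$ be $d$-rich. The *node model* is

$$P_w\!\left(\tfrac{d}{dt}\right)x_w=f_w(x)+g_w(x_w)+\mathbf 1_{w\in I}\,u_w,\qquad g_w\in\mathcal P. \tag{4}$$

Its state consists of the derivatives of each $x_w$ of order less than $d_w$. Its graph has the edge $(v,w)$ exactly when $\partial f_w/\partial x_v\not\equiv0$.

**Theorem 2.3.** *Let $f$ be analytic on $\mathbb R^n$. If every vertex is reachable from $I$, then for almost every $g\in\mathcal P^n$ system (4) is linearly controllable along every trajectory. Otherwise it is not locally controllable along any trajectory, for any $g$.*

The next proposition spells out what these conclusions give. Its proof is standard. A state is *nonwandering* if each of its neighborhoods contains points that return to that neighborhood at arbitrarily late times.

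**Proposition 2.4.** *Let the smooth system $\dot z=X(z)+Bu$ be linearly controllable along every trajectory.*

*(a) For every compact $K$ and $\tau>0$ there are $\varepsilon,c>0$ with the following property. Suppose $y(t)\in K$ solves $\dot y=X(y)+\eta(t)$ on $[0,L\tau]$, for an integer $L$, or on $[0,\infty)$, and $\|\eta\|_\infty\le\varepsilon$. Then some input with $\|u\|_\infty\le c\|\eta\|_\infty$ gives $z(j\tau)=y(j\tau)$ for all $j$.*

*(b) Any two states in a connected set of nonwandering states can be joined exactly, using an arbitrarily small input.*

Part (b) applies, for example, to the limit set of any bounded trajectory. For conservative systems it can apply to the whole state space.

**Corollary 2.5.** *Let $U$ be analytic on the torus $\mathbb T^n$, and suppose the graph of pairs with $\partial_v\partial_wU\not\equiv0$ is connected. Fix masses $\mu_w>0$ and a vertex $i$. For almost all trigonometric polynomials $U_1,\dots,U_n$ of degree at most $2n+1$, the system*

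$$\mu_w\ddot x_w=-\partial_wU(x)-U_w'(x_w)+\mathbf 1_{w=i}\,u$$

*can be steered from any state to any other with $\|u\|_\infty$ arbitrarily small.*

These results have three limits. We give no bounds on $c$ or on steering times. The dimension of $\mathcal P$ grows with $n$, and we do not know whether a fixed dimension suffices. Finally, the constants in (3) can remove degenerate equilibria. If an equilibrium has to be retained with a controllable linearization, Lin's full conditions are of course necessary.

Section 3 contains the combinatorics and the necessity of the criterion. Section 4 proves sufficiency, which is the main work.

## 3 A combinatorial reformulation

We use two known results.

**Theorem 3.1** ([3, 4]). *Almost every linear network $(A,B)$ on $G$ is controllable if every state vertex is reachable from an input vertex and no subset of $V$ is contracting. Otherwise none is.*

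**Theorem 3.2** ([1]). *A smallest $I\subset V\setminus F$ whose actuation satisfies the conditions of Theorem 3.1 can be found, or shown not to exist, deterministically in $O(n+m\sqrt n)$ operations.*

Let $G^+$ be obtained from $G$ by putting a loop at every state vertex outside the core.

**Proposition 3.3.** *$G$ satisfies condition 1 of Theorem 2.1 if and only if $G^+$ satisfies the conditions of Theorem 3.1.*

*Proof.* Loops do not affect reachability, and subsets of the core $H$ have the same in-neighbors in both graphs. This gives one direction. For the other, let $S\subset V$. Its in-neighbors in $G^+$ include $N_-(S\cap H)$ and $S\setminus H$. These two sets are disjoint because $H$ is closed. So $S$ is not contracting in $G^+$ if $S\cap H$ is not contracting in $G$. ∎

*Proof of Theorem 2.2.* A strongly connected component can be partitioned into cycles exactly when its edges contain a perfect matching of tails to heads. One run of the Hopcroft–Karp algorithm [24], on the edges inside components, tests this for all components. A pass in topological order then gives $R$ and the core. Each vertex outside the core has an in-neighbor in $V$, so $G^+$ has at most $2m$ edges between state vertices. Now apply Theorem 3.2 to $G^+$.

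Let $G$ be strongly connected. If $R=V$, the cycles show that no set is contracting. Otherwise $R=\emptyset$, and the core is empty unless $n=1$. In each case one actuated vertex suffices.

For the last claim, $N(H(R))\subset R$, so at least $|H(R)\setminus R|$ inputs are needed. Conversely, the cycles in $R$ give $|N(S)|\ge|S\cap R|$ for every $S$. Hence $\max\{1,|H(R)\setminus R|\}$ inputs, each joined to all vertices, are enough. ∎

For example, the graph of (2) has $R=\{1\}$ and core $\{1,2,3\}$, and it needs two inputs. Without the loop the core is $\{1\}$, and one input suffices. Thus, unlike in the linear case, adding an edge can increase the number of inputs needed.

The matching computation cannot be avoided. Take a bipartite graph, direct its edges from left to right, and put loops on the left. The core is everything, and the optimum is $n$ minus the size of a maximum matching of the bipartite graph.

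We next show that a violation of the criterion obstructs the nonlinear system itself.

**Proposition 3.4.** *If condition 1 of Theorem 2.1 fails, there is a nonempty open set of smooth networks on $G$, each of which fails to be locally controllable along some trajectory.*

*Proof.* Unreachable vertices evolve independently of $u$. So we may assume that the core contains a contracting set, and we take a minimal one, $S$. Then $|N_-(S)|=|S|-1$. By Hall's theorem, $S\setminus\{w\}$ can be matched onto $N_-(S)$ for each $w\in S$.

Choose a generic linear network $(A,B)$ on $G$. Then $A_{RR}$ is invertible, and all maximal minors of the $S\times N_-(S)$ submatrix of $[A\ B]$ are nonzero. With signs, these minors form a left null vector $y\in\mathbb R^S$ with no zero entry. Set

$$f_w(x)=(Ax)_w+\mathbf 1_{w\in S}\;y_w\sum_{v\in N(w)}x_v^2 .$$

Then $y^Tf_S$ is a positive definite quadratic form in the variables of $N(S)$.

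Let $(\tilde f,\tilde B)$ be a network on $G$ that is close to $(f,B)$ in $C^2$ on the unit ball. Its subsystem on $R$ has an equilibrium $x_R^*$ near $0$. The rows in $S$ depend only on $x_R$, and the corresponding minors of $[D\tilde f(x_R^*)\ \tilde B]$ give a left null vector $\tilde y$ near $y$. The function $\psi=\tilde y^T\tilde f_S$ of the variables in $N(S)$ has a critical point at $x^*_R$ with positive definite Hessian, hence a local minimum.

Take a trajectory with $x_R\equiv x_R^*$. Under all sufficiently small inputs,

$$\tfrac{d}{dt}\,\tilde y^Tx_S=\psi(x_R)\ge\psi(x_R^*).$$

So the reachable states lie in a half-space whose boundary contains the endpoint of the trajectory. ∎

## 4 Controllability along every trajectory

We first describe the plan. Suppose that a set of parameters of positive measure has bad trajectories. Then a bad trajectory can be chosen to depend analytically on the parameter. The difficulty is that its initial state moves with the parameter and may compensate for a perturbation. However, the initial state and costate have fewer coordinates than $\mathcal P$ has dimensions. So some perturbation of any one edge leaves them fixed to first order. We follow the leading Taylor coefficient of its effect through the graph and show that nothing cancels it.

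We treat both models together, in the form

$$P_w(\tfrac d{dt})x_w=f_w^\theta(x)+(Bu)_w .$$

In the edge model $P_w(s)=s$, $d_w=1$ and $d=n$. In the node model $\theta=g$, and we regard $g_w$ as a perturbation $g_{ww}$ of a loop. In both, a perturbed edge $(v,w)$ has $d_v=d_w$.

Write $J=Df^\theta(x(t))$. By the usual duality [23], the linearization is uncontrollable on an interval exactly when

$$P_v(-\tfrac d{dt})\,p_v=(J^Tp)_v\quad(v\in V),\qquad B^Tp=0 \tag{5}$$

has a nonzero solution there. Here $p_v$ is the costate of $x_v^{(d_v-1)}$ divided by the leading coefficient of $P_v$. The other costates are linear combinations of $p_v$ and its derivatives.

### 4.1 Finding an analytic family of bad trajectories

The *rest set* of a trajectory is the set of $v$ for which $x_v$ is constant. A *family* is a pair of analytic functions $x(t,\theta)$, $p(t,\theta)$, defined on the product of an open interval and an open box of parameters, such that $x(\cdot,\theta)$ is a trajectory and $p(\cdot,\theta)$ solves (5). We allow $p\equiv0$. The rest set of a family is the set of $v$ with $\dot x_v\equiv0$.

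**Lemma 4.1.** *Fix $C\subset V$. If the parameters that admit a trajectory with rest set $C$ do not form a null set, there is a family with rest set $C$. If this remains true when only trajectories with uncontrollable linearization are counted, the family can be chosen with $p\not\equiv0$.*

*Proof.* Consider triples consisting of $\theta$ and initial data for $x$ and $p$. Restrict to the open set where $\dot x_v(0)\neq0$ for all $v\notin C$ and, in the second case, where the data for $p$ are nonzero. Let $Z$ be the subset on which all Taylor coefficients at $0$ of $\dot x_C$ and $B^Tp$ vanish. These coefficients are analytic functions of the triple. Trajectories are analytic, so after a time shift each trajectory in question gives a point of $Z$.

We claim that the common zero set of any collection of analytic functions on an analytic manifold is a countable union of analytic submanifolds. Argue by induction on dimension, one connected component at a time. If all the functions vanish identically, there is nothing to prove. Otherwise take one, $h$, that does not. In each of countably many charts, its zeros are covered by the hypersurfaces $\{\partial^\beta h=0,\ \nabla\partial^\beta h\ne0\}$, and the induction hypothesis applies to these.

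The projection of $Z$ to the parameter space is not null. By Sard's theorem, it is a submersion at some point of one of the submanifolds making up $Z$. It therefore has a local analytic section. Solving the differential equations with these initial data gives the family. ∎

From now on we fix a family with rest set $C$, and write

$$M=V\setminus C,\qquad S=\{w:p_w\not\equiv0\}.$$

We call the vertices of $M$ *moving*. Each argument below involves finitely many analytic functions of $(t,\theta)$ that are not identically zero. They always include $\dot x_v$ for $v\in M$ and $p_w$ for $w\in S$. A point where none of them vanishes is *typical*. Typical points are dense.

### 4.2 The variation procedure

A *variation* $\delta$ is a directional derivative with respect to $\theta$ at a point $\theta_0$. It takes into account the dependence of $x$ and $p$ on $\theta$, so it annihilates every function that vanishes on the family. We write $\operatorname{ord}$ for the order of vanishing in $t$ at $t_0$, with $\operatorname{ord}0=\infty$.

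**Lemma 4.2.** *Let $(v,w)$ be a perturbed edge with $v\in M$, and let $(t_0,\theta_0)$ be typical. There are a variation that changes only $g_{vw}$, in a direction $\gamma\in\mathcal P$, and an integer $k\ge1$ such that the following hold with $\alpha=k+d_w$.*

1. *For every $z$, the derivatives of $\delta x_z$ and $\delta p_z$ of order less than $d_z$ vanish at $t_0$.*
2. *$\operatorname{ord}\delta x_w=\alpha$, and $\operatorname{ord}\delta x_z>\alpha$ for $z\ne w$. Also $\delta x_z=0$ unless $z=w$ or $z$ is reachable from $w$.*
3. *$\delta J=\gamma'(x_v)e_we_v^T+E$, where $\operatorname{ord}\gamma'(x_v)=k-1$ and $E=\sum_z(\partial_z Df^\theta)(x)\,\delta x_z$ has order at least $\alpha$.*
4. *If $w\in S$, then $\operatorname{ord}\delta p_v=\alpha-1$, and $\operatorname{ord}\delta p_z\ge\alpha$ for $z\ne v$.*

*Proof.* Item 1 and the requirement $\gamma(x_v(t_0))=0$ are $2d+1$ linear conditions on $\gamma$. Since $\dim\mathcal P\ge2d+2$, some nonzero $\gamma$ satisfies them. Let $k$ be its order of vanishing at $x_v(t_0)$. As $\dot x_v(t_0)\ne0$, the functions $\gamma(x_v(t))$ and $\gamma'(x_v(t))$ have orders $k$ and $k-1$.

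Both $\delta x$ and $\delta p$ solve systems of the form

$$P_z(\pm\tfrac d{dt})h_z=(\Lambda(t)h)_z+\eta_z$$

with zero initial data. For such a system $\operatorname{ord}h_z=d_z+\operatorname{ord}\big((\Lambda h)_z+\eta_z\big)$. Let $\nu=\min_z\operatorname{ord}h_z$. If $\nu$ is finite and is attained at $z$, then $\operatorname{ord}(\Lambda h)_z\ge\nu$ forces $\operatorname{ord}\eta_z=\nu-d_z$. Therefore:

* $\nu\ge\min_z(d_z+\operatorname{ord}\eta_z)$;
* $\operatorname{ord}h_z=d_z+\operatorname{ord}\eta_z$ whenever $\operatorname{ord}\eta_z<\nu$;
* $\operatorname{ord}h_z\ge1+\min(\nu,\operatorname{ord}\eta_z)$ always.

For $\delta x$ the forcing is $\eta=\gamma(x_v)e_w$, which gives the orders in item 2. The vertices other than $w$ and its descendants form a closed set with zero forcing, so $\delta x$ vanishes there. Item 3 follows by the chain rule.

For $\delta p$ the forcing is

$$\eta=\gamma'(x_v)\,p_w\,e_v+E^Tp. \tag{6}$$

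If $w\in S$, it has order $k-1$ at $v$ and order at least $\alpha$ elsewhere. Since $d_v=d_w$, item 4 follows. ∎

We record one consequence. Suppose that for each $w$ in a set $W$ we take such a variation $\delta^w$, on an edge entering $w$. Then

$$\det\,(\delta^wx_z)_{z,w\in W}\ne0\quad\text{for all $t\ne t_0$ near $t_0$}, \tag{7}$$

because the diagonal term has strictly lower order than every other term of the determinant.

### 4.3 Analysis of the edge model

We will prove a statement that decides each trajectory separately.

**Theorem 4.3.** *Let $f$ be analytic on $G$. For almost every $\theta$, every trajectory of (3) has a restable rest set $C$. Moreover, the system is linearly controllable along it if and only if every state vertex is reachable from an input vertex and no subset of $H(C)$ is contracting.*

We begin with the structure of the rest set of a family.

**Lemma 4.4.** *The set $C$ is restable. Any variation that does not change the value of $f^\theta_C$ at the point $x_C$ has $\delta x_C=0$.*

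*Proof.* If $w\in C$, then $\delta x_w$ is constant in $t$ for every variation. By Lemma 4.2(2), $w$ has no moving in-neighbor. Thus $C$ is closed, and $f_C^\theta(x_C)\equiv0$.

Differentiating this identity in $b_C$ gives $J_{CC}\,\partial x_C/\partial b_C=-\mathrm{Id}$. So $J_{CC}$ is invertible, and a nonzero term of its determinant partitions $C$ into cycles. A variation as in the statement satisfies $J_{CC}\delta x_C=0$. ∎

Put $H=H(C)$ and $D=V\setminus H$. Thus $D$ consists of the vertices with a moving in-neighbor. We have $D\subset M$, and every descendant of a vertex of $D$ lies in $D$.

Split the parameter as $(\theta',\theta'')$, where $\theta''$ consists of $b_M$ and the $g_{vw}$ with $v\in M$. By Lemma 4.4, $x_C$ is a function of $\theta'$ alone.

For an edge $(v,w)$ with $v\in C$, a *slope variation* changes $g_{vw}$ in a direction $\gamma$ with $\gamma(x_v)=0$ and $\gamma'(x_v)=1$. By Lemma 4.4 again, it has $\delta x_C=0$.

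The next lemma says that the moving variables cannot be confined to a hypersurface determined by $\theta'$.

**Lemma 4.5.** *Let $h(y,\theta')$ be analytic for $y\in\mathbb R^M$ and $\theta'$ in its box. If $h(x_M,\theta')$ vanishes on the family, then $h\equiv0$.*

*Proof.* It suffices to find a point where $\theta''\mapsto x_M(t,\theta)$ is a submersion, since $h$ then vanishes on an open set.

At a typical point, choose for each $w\in D$ a variation $\delta^w$ from Lemma 4.2. These variations change only $\theta''$, leave $x_H$ fixed, and satisfy (7) with $W=D$.

The remaining moving vertices form the set $L=H\setminus C$. They obey $\dot x_L=f_L^\theta(x_C)$, so $\partial x_L/\partial b_L=X_0+(t-t_0)\mathrm{Id}$ for a constant matrix $X_0$. This is invertible for all but finitely many $t$. Together, the two groups of variations give an invertible block triangular matrix at a suitable time. ∎

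For the next two lemmas, assume that every state vertex is reachable. Let $\ell(w)\ge1$ be the distance from the input vertices to $w$, and let $\sigma_w$ be row $w$ of $J^{\ell(w)-1}B$. This is a sum over shortest paths, and for $\ell(w)>1$,

$$\sigma_w=\sum_{v\in N(w),\ \ell(v)=\ell(w)-1}J_{wv}\,\sigma_v. \tag{8}$$

The $\sigma_v$ on the right do not involve row $w$ of $J$.

**Lemma 4.6.** *No $\sigma_w$ vanishes identically on the family.*

*Proof.* We use induction on $\ell(w)$. If $\ell(w)=1$, then $\sigma_w$ contains a free entry of $B$. Let $\ell(w)>1$.

Suppose some $v$ in (8) is moving. Apply Lemma 4.2 to $(v,w)$ at a typical point where $\sigma_v\ne0$. Then $\delta\sigma_w$ equals $\gamma'(x_v)\sigma_v$, of order $k-1$, plus terms of order at least $k+1$. So $\sigma_w\not\equiv0$.

Otherwise all the $v$ in (8) lie in $C$. Since $C$ is closed, their $\sigma_v$ depend only on $\theta'$. Hence $\sigma_w=h(x_M,\theta')$, where

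$$h(y,\theta')=\sum_v\big[\partial_vf_w(x_C,y)+g'_{vw}(x_v)\big]\sigma_v .$$

With $y$ held fixed, the derivative of $h$ along a slope variation of $(v,w)$ is $\sigma_v$. By induction $h\not\equiv0$, and Lemma 4.5 gives $\sigma_w\not\equiv0$. ∎

We come to the key step: an uncontrollable direction cannot involve a vertex that has a moving in-neighbor.

**Lemma 4.7.** *$S\subset H$.*

*Proof.* We first compute how a forcing term appears in $B^T\delta p$. Shift time so that the typical point has $t_0=0$, and let $\Phi(s,t)$ be the transition matrix of $\dot\xi=J\xi$. For a variation from Lemma 4.2,

$$\delta p(t)^TB=-\int_0^t\eta(s)^T\Phi(s,t)B\,ds,$$

with $\eta$ as in (6). By the Peano–Baker series, row $z$ of $\Phi(s,t)B$ is

$$\frac{(s-t)^{\ell(z)-1}}{(\ell(z)-1)!}\big(\sigma_z(0)+O(|s|+|t|)\big).$$

By Lemma 4.6 we may assume that every $\sigma_z(0)$ is nonzero. So a forcing of order $j$ at vertex $z$ contributes a term of order exactly $j+\ell(z)$.

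Suppose $S\cap D\ne\emptyset$. Choose a strongly connected component $K$ that meets $S\cap D$ and from which no other such component can be reached. Then $K\subset D$. We will vary an edge $(v,w)$ with $v\in M$ and $w\in K\cap S$. The first term of (6) then contributes a term of order exactly $k-1+\ell(v)$.

Consider the second term, $E^Tp$. Row $z$ of $E$ contributes to it only if $z\in S$ and $\delta x$ is nonzero at an in-neighbor of $z$. In that case there is a path of positive length from $w$ to $z$. So $z\in S\cap D$, and the choice of $K$ gives $z\in K$. There are two cases.

*Case 1: $K$ is a single vertex $w$ without a loop.* Let $v$ be any moving in-neighbor of $w$. No $z$ as above exists, so $E^Tp=0$.

*Case 2: $K$ contains a cycle.* By Lemma 4.2(4), a moving in-neighbor of a vertex of $S$ is itself in $S$. Hence $K\subset S$. Choose $v\in K$ with $\ell(v)$ minimal, and let $w\in K$ be an out-neighbor of $v$. The forcing $E^Tp$ has order at least $k+1$. It is supported on $N(K)$, where $\ell\ge\ell(v)-1$. Its contribution therefore has order at least $k+\ell(v)$.

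In both cases $B^T\delta p$ has order exactly $k-1+\ell(v)$. This contradicts $B^Tp\equiv0$. ∎

*Proof of Theorem 4.3.* There are finitely many sets $C$. By Lemmas 4.1 and 4.4, for almost every $\theta$ all rest sets are restable.

Reachability is clearly necessary for linear controllability. If $T\subset H(C)$ is contracting, the rows of $[J\ B]$ indexed by $T$ are constant in time and linearly dependent. The linearization then conserves a nonzero linear function of $\xi_T$, whatever the input.

Now suppose that both conditions hold for $C$, but that uncontrollable trajectories with rest set $C$ occur for a set of parameters that is not null. Lemma 4.1 gives a family with $p\not\equiv0$. By Lemma 4.7, $p$ is supported on $H$, so

$$-\dot p_H=J_{HH}^Tp_H,\qquad B_H^Tp_H=0 .$$

The matrix $J_{HH}$ is constant in time. Thus $(J_{HH},B_H)$ is uncontrollable for an open set of $\theta$.

Every edge inside $H$ starts in $C$, and a slope variation changes the corresponding entry of $J_{HH}$ and no other. The entries of $B_H$ can be varied without changing $J_{HH}$. So $\theta\mapsto(J_{HH},B_H)$ is a submersion into the space of linear networks on $H$, and an open set of these networks is uncontrollable.

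But $H$ is closed, so its vertices keep their in-neighbors and their paths from the inputs when $G$ is restricted to $H$ and the input vertices. This contradicts Theorem 3.1. ∎

*Proof of Theorem 2.1.* A restable $C$ has $H(C)\subset H(R)$, so Theorem 4.3 shows that 1 implies 2. We have already noted that 2 implies 3. To get 4 from 3, approximate each $f_w$ by a polynomial in the same variables, then take $b,g$ small and $B$ close to the given matrix. Proposition 3.4 shows that 4 implies 1. ∎

### 4.4 Analysis of the node model

The couplings are now fixed, so sums over shortest paths may cancel and Lemma 4.6 is unavailable. We use the slopes $a_v=g_v'(x_v)$, $v\in C$, instead. Write $P_C(s)=\operatorname{diag}(P_v(s))_{v\in C}$.

**Lemma 4.8.** *An analytic function of $(x,a)\in\mathbb R^n\times\mathbb R^C$ that vanishes on the family vanishes identically. Moreover, $C$ is closed.*

*Proof.* At a typical point, take the variations $\delta^w$ of Lemma 4.2 on the loops at $w\in M$. Each $\delta^wx_C$ is constant and vanishes at $t_0$, so it is zero. The varied equations for the vertices of $C$ then read $J_{CM}\delta^wx_M=0$. By (7) and continuity, $J_{CM}$ vanishes on the family.

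Consequently every variation satisfies

$$(P_C(0)-J_{CC})\,\delta x_C=\big((\delta g_v)(x_v)\big)_{v\in C}.$$

The right side can be arbitrary. So the matrix is invertible, and $\delta x_C$ can be arbitrary.

A slope variation at $v\in C$ has $\delta x_C=0$ and $\delta a=e_v$. The $\delta^w$ have $\delta x_C=0$ and $\delta a=0$, and by (7) they span all directions of $x_M$. Hence $\theta\mapsto(x,a)$ is a submersion at some point, which proves the first claim. Applying that claim to the entries of $J_{CM}=Df(x)_{CM}$ proves the second. ∎

**Lemma 4.9.** *Let $W$ be an $r\times r$ matrix, and draw an edge $(v,w)$ when $W_{wv}\ne0$. Suppose every vertex is reachable from a set $I_0$. For a row vector $c$, let $\Gamma_c$ be the set of $\zeta\in\mathbb C^r$ for which*

$$y^T(\operatorname{diag}\zeta-W)=c,\qquad y_{I_0}=0$$

*has a solution $y\neq0$. Then the Zariski closure of $\Gamma_c$ has dimension at most $r-1$, and at most $r-2$ if $c=0$.*

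*Proof.* Fix the support $Y$ of $y$. It avoids $I_0$, so some $v\notin Y$ has an edge into $Y$. Column $v$ of the equation is then a nontrivial affine constraint on $y$ that does not involve $\zeta$. So $y$ ranges over a set of dimension at most $|Y|-1$.

The columns in $Y$ express $\zeta_Y$ as a rational function of $y$, which is invariant under scaling if $c=0$. The other coordinates of $\zeta$ contribute $r-|Y|$ dimensions. ∎

*Proof of Theorem 2.3.* Unreachable vertices do not respond to $u$, which proves the last statement. Assume that every vertex is reachable from $I$. By Lemma 4.1 it suffices to show that $S=\emptyset$ in every family.

Since $C$ is closed, all of it is reachable from $I_0=I\cap C$ by paths inside $C$. Fix $\bar x\in\mathbb R^n$ at which $\partial_vf_w\ne0$ for every edge $(v,w)$. Lemma 4.9 applies to $W=Df(\bar x)_{CC}$.

*Step 1: no edge $(v,w)$ has $v\notin S$ and $w\in S\cap M$.* For such an edge, (5) gives $\sum_zJ_{zv}p_z\equiv0$, and $J_{wv}\not\equiv0$ by Lemma 4.8. Apply $\delta^w$ at a typical point. The term $J_{wv}\delta p_w$ has order $\alpha-1$, and all other terms have order at least $\alpha$. This is a contradiction.

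*Step 2: no edge goes from $C$ to $S\cap M$.* Expand at infinity

$$Q(s)=(P_C(-s)-J_{CC})^{-1}=\sum_{j\ge1}Q_js^{-j},$$

and put $q_{ij}=J_{MC}Q_je_i$ for $i\in I_0$. These are analytic functions of $(x,a)$, since $J_{CC}=Df(x)_{CC}+\operatorname{diag}a$.

Suppose $w\in S\cap M$ has an in-neighbor in $C$, and put $c=Df(\bar x)_{wC}\ne0$. At $x=\bar x$, the vector $y^T=cQ(s)$ solves the first equation of Lemma 4.9 with $\zeta_v=P_v(-s)-a_v$. So $y_{I_0}\ne0$ for generic $(s,a)$. Hence some $(q_{ij})_w$ is a nonzero function, and by Lemma 4.8 it does not vanish identically on the family.

Among all triples $(i,j,w)$ with $w\in S\cap M$ and $(q_{ij})_w\not\equiv0$, choose one with $j$ minimal. Apply $\delta=\delta^w$ at a typical point. Since $\delta J_{CC}=0$, we get

$$\big(P_C(-\tfrac d{dt})-J_{CC}^T\big)\,\delta p_C=\delta(J_{MC}^Tp_M).$$

This system has constant coefficients and zero initial data. Writing $\mathcal I$ for integration from $t_0$, its solution is given by the convergent series

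$$\delta p_i=\sum_{l\ge1}\mathcal I^{\,l}\,\delta(q_{il}^Tp_M).$$

For $l<j$, the function $q_{il}^Tp_M$ vanishes on the family, so its variation is zero. By Lemma 4.2, the variation has order exactly $\alpha-1$ for $l=j$, and order at least $\alpha-1$ for $l>j$. Thus $\operatorname{ord}\delta p_i=\alpha-1+j$, contradicting $p_i\equiv0$.

*Step 3: $S$ is empty.* By Steps 1 and 2, $S\cap M$ is closed. It avoids $I$, so it is empty by reachability.

If $S\ne\emptyset$, then $p_C$ shows that the constant-coefficient linearized subsystem on $C$ is uncontrollable. The maximal minors of its Kalman matrix are analytic in $(x,a)$ and vanish on the family. By Lemma 4.8 they vanish at $(\bar x,a)$ for every $a\in\mathbb R^C$.

For each such $a$, the complex solutions of (5) for this subsystem form a nonzero finite-dimensional space that is invariant under $d/dt$. It therefore contains a nonzero solution $ye^{st}$, which means that $(P_v(-s)-a_v)_{v\in C}\in\Gamma_0$. So $\mathbb R^C$ lies in a polynomial image of $\mathbb C\times\Gamma_0$. By Lemma 4.9 this image has dimension at most $|C|-1$, whereas $\mathbb R^C$ is Zariski dense in $\mathbb C^C$. This is a contradiction. ∎

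### 4.5 From linearizations to steering

*Proof of Proposition 2.4.* Let $\varphi_t$ be the unforced flow, and suppose $\varphi_\tau(z_0)$ is defined. The derivative of the time-$\tau$ endpoint with respect to the input is onto, so it is invertible on a finite-dimensional space of bounded inputs. The inverse function theorem with parameters now gives the following. From every $z$ near $z_0$, every $z'$ near $\varphi_\tau(z_0)$ can be reached at time $\tau$ with

$$\|u\|_\infty\le c_0\,|z'-\varphi_\tau(z)|. \tag{9}$$

(a) Let $K_0$ be the compact set of states whose trajectory stays within distance $1$ of $K$ during $[0,\tau]$. The constant and the neighborhood sizes in (9) can be chosen uniformly on $K_0$. For small $\varepsilon$, Gronwall's inequality shows on each interval $[j\tau,(j+1)\tau]$ that $y(j\tau)\in K_0$ and

$$|y((j+1)\tau)-\varphi_\tau(y(j\tau))|\le c_1\|\eta\|_\infty .$$

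Apply (9) on each interval.

(b) Fix an input bound, a nonwandering state $z_0$ and a small $\tau$. By (9), $z_0$ has a neighborhood $O$ with two properties. Within the bound, every point of $O$ can be steered to every point of $\varphi_\tau(O)$, and every point of $\varphi_{-\tau}(O)$ can be steered to every point of $O$.

Choose $z\in O$ and $T>2\tau$ with $\varphi_T(z)\in O$. From any point of $O$ we can steer to $\varphi_\tau(z)$, drift to $\varphi_{T-\tau}(z)$, and steer to any point of $O$. So the classes of mutual reachability are relatively open in the set of nonwandering states, and a connected subset lies in one class. ∎

*Proof of Corollary 2.5.* Lift the angles to $\mathbb R^n$ and apply Theorem 2.3 with $P_w(s)=\mu_ws^2$, $f=-\nabla U$ and $g_w=-U_w'$. Here $d=2n$, and the zero-mean trigonometric polynomials of degree at most $2n+1$ are $2n$-rich. So for almost all $U_w$ the system is linearly controllable along every trajectory.

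The unforced flow on $\mathbb T^n\times\mathbb R^n$ preserves volume, and the sublevel sets of the energy are compact and invariant. By Poincaré recurrence, every state is nonwandering. The state space is connected, and the proof of Proposition 2.4(b) applies to it unchanged. ∎
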